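# Exact Minimax Risk in Spherical Deconvolution with General Rotational Errors

Claude

*Autonomous unpublished manuscript*

This paper concerns the estimation of a density on the 2-sphere from observations perturbed by random rotations of known distribution. For Sobolev balls of order $s>1$, and every error distribution under which the density is identifiable, the minimax mean integrated squared error lies asymptotically between $4/5$ and $1$ times an explicit variational quantity. That quantity is asymptotically exact under a Lindeberg-type condition, which the smooth and super-smooth classes satisfy. For balls of small radius the condition is also necessary. For a class of identifiable errors containing the smooth and the conjugation invariant ones, exactness holds for all $s>0$, and one estimator attains it without knowing the order or the radius. For anisotropic Laplace errors the exact constant is strictly larger than the Pinsker constant of the corresponding white noise model.

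*AMS subject classifications:* 62G07; 62C20; 62H11.

*Key words and phrases:* adaptation; density estimation; minimax; Pinsker constant; rotational errors; Sobolev spaces; spherical harmonics.

## 1. INTRODUCTION

The accuracy of deconvolution is usually described by sorting the error distribution into a smooth or a super-smooth class and finding the rate of convergence for each. A finer description, which goes back to Pinsker (1980), gives the minimax risk together with its constant. See Efromovich (1997) for super-smooth errors on the circle, and Cavalier and Tsybakov (2002) for inverse problems in Gaussian noise.

On the sphere $S^2$ the error is a random rotation. Healy *et al.* (1998) studied a consistent estimator. Kim and Koo (2002) found the optimal $L^2$ rates over Sobolev balls of order $s>1$ for smooth and super-smooth errors, and Kim *et al.* (2004) obtained the exact constant in the super-smooth case. For polynomially decaying spectra, Koo and Kim (2008) obtained exact constants and sharp adaptation, but in the white noise model. In the density model with smooth errors, Kerkyacharian *et al.* (2011) gave adaptive $L^p$ rates up to logarithms. Jeon and Van Keilegom (2023) treat higher dimensional spheres. To our knowledge, neither the exact risk for general smooth errors in the density model nor the minimax risk for arbitrary identifiable errors has been determined.

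We treat both questions with one formula. For $s>1$ it gives the minimax risk within an asymptotic factor $5/4$ for every identifiable error distribution. We also characterize the distributions for which it is exact at every radius. The formula is in general not the white noise one. An anisotropic error makes some parts of the sphere noisier than others, and a least favourable density spends a fixed share of its Sobolev radius on moving observations there.

Several ingredients are borrowed. The linear filter and the division of coordinates by signal-to-noise ratio are Pinsker's; see Johnstone (2019, Chapter 5). The factor $5/4$ comes from Donoho *et al.* (1990), and the use of local asymptotic normality for such lower bounds from Golubev (1991). The adaptive estimator is a penalized blockwise Stein rule, as in Cavalier and Tsybakov (2002). Delattre *et al.* (2012) use the degrees as blocks, and suggest Bousquet's inequality for the density model. Constants that depend on a local noise level occur in heteroscedastic regression; see Efromovich and Pinsker (1996). The main new step is the trace inequality (6.7), which handles the Fisher information at a non-uniform density with no regularity assumption on the error spectrum.

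The paper is arranged as follows.

Section 2 collects the harmonic analysis we need. Section 3 introduces the conditions on the errors and states the results.

Section 4 works out examples. Section 5 is devoted to the Rosenthal distribution, whose rate turns out to depend on the arithmetic of its angle.

The proofs of the theorems are in Section 6, with the upper bounds first.

## 2. PRELIMINARIES ON THE SPHERE

Integrals and densities on $S^2$ refer to the uniform probability measure, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ to the real space $L^2(S^2)$. Let $\mathcal E_l$ be the space of spherical harmonics of degree $l$, of dimension $2l+1$, and let $\Pi_l$ be the projection onto it. With $P_l$ the Legendre polynomial, put $Y_l^z(x)=(2l+1)P_l(z\cdot x)$. For $h\in\mathcal E_l$, the addition formula gives

$$\langle h,Y_l^z\rangle=h(z),\qquad \|Y_l^z\|^2=2l+1,\qquad \|h\|_\infty\le (2l+1)^{1/2}\|h\|. \tag{2.1}$$

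If $g$ is a polynomial of degree at most $D$, then $gh$ has degree at most $l+D$ and is orthogonal to all polynomials of degree below $l-D$. Thus

$$gh\in\bigoplus_{|k-l|\le D}\mathcal E_k. \tag{2.2}$$

For $s>0$ write $a_l=(1+l(l+1))^{s/2}$ and $|h|_s^2=\sum_{l\ge1}a_l^2\|\Pi_lh\|^2$. If $L\geq 1$ and $\Pi_lh=0$ for $l<L$, then (2.1) and the Cauchy–Schwarz inequality give

$$\|h\|_\infty^2\le |h|_s^2\sum_{l\ge L}(2l+1)a_l^{-2}. \tag{2.3}$$

The series converges when $s>1$.

A probability measure $\mu$ on $SO(3)$ defines the convolution operator

$$Kf(x)=\int f(u^{-1}x)\,d\mu(u).$$

It fixes constants, preserves densities, and is a contraction of $L^2$ and $L^\infty$. It maps each $\mathcal E_l$ into itself. The restriction $K_l$ represents the rotational Fourier transform of $\mu$ in degree $l$. We write $K_l^{-*}$ for the adjoint of $K_l^{-1}$.

## 3. DECONVOLUTION WITH GENERAL ERRORS

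We observe $Z_i=\varepsilon_iX_i$, $i=1,\dots,n$. The $\varepsilon_i$ have the known law $\mu$, the $X_i$ have density $f$, and all are independent. The density of $Z_i$ is then $Kf$. For $Q>0$ let

$$\mathcal F=\{f:\ f\ge0,\ \textstyle\int f=1,\ |f|_s^2\le Q\},\qquad r_n=\displaystyle\inf_{f^n}\sup_{f\in\mathcal F}E_f\|f^n-f\|^2,$$

where the infimum is over all estimators. Up to the normalization of the measure, $\mathcal F$ consists of the densities in the ball of Kim and Koo (2002), with $Q=4\pi(1+M)^2-1$. Their bounds are stated in probability for the norm, and ours in expectation for its square.

Suppose $K_lu=0$ for some $u\ne0$. Then for small $x$ the densities $1\pm xu$ lie in $\mathcal F$ and cannot be distinguished. **We therefore assume throughout that $\mu$ is identifiable, meaning that every $K_l$ is invertible.**

An unbiased estimator of $\Pi_lf$ is

$$y_l=\frac1n\sum_{i=1}^nK_l^{-1}Y_l^{Z_i}.$$

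Its variability is described by

$$w_l(z)=\|K_l^{-1}Y_l^z\|^2=\sum_e (K_l^{-*}e)(z)^2,\qquad v_l(f)=\int w_l\,Kf, \tag{3.1}$$

where $e$ runs through an orthonormal basis of $\mathcal E_l$. Indeed,

$$E\|y_l-\Pi_lf\|^2=\frac{v_l(f)-\|\Pi_lf\|^2}{n}.$$

Put

$$b_l=\|K_l^{-1}\|_{\rm op},\qquad m_l=\int w_l=\|K_l^{-1}\|_{\rm HS}^2,\qquad N(x)=\sum_{1\le l\le x}m_l.$$

Then $v_l(1)=m_l$ and $2l+1\le w_l\le(2l+1)b_l^2$.

### 3.1. *Balanced and Lindeberg Errors*

We call $\mu$ *balanced* if

$$\sup_{l\ge1}\,(2l+1)b_l^2/m_l<\infty. \tag{3.2}$$

In that case $w_l\le Cm_l$ for a constant $C$. Any law whose $K_l$ have bounded condition numbers is balanced. This covers the smooth class of Kim and Koo, defined by $b_l\le Cl^\beta$ and $\|K_l\|_{\rm op}\le Cl^{-\beta}$. It also covers every conjugation invariant law, for which $K_l$ is scalar by Schur's lemma.

We say that $\mu$ satisfies the *Lindeberg condition* if

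$$\lim_{l\to\infty}b_l^2/N(tl)=0\qquad\text{for every }t>1. \tag{3.3}$$

Each of the following implies (3.3):

- $\mu$ is balanced;
- $b_k\ge cb_l$ for some $c>0$ and all $k\ge l$;
- $\log b_l\sim l^\beta/\gamma$ with $\beta,\gamma>0$, as in the super-smooth class of Kim and Koo.

Condition (3.3) can fail. Let $D^l(u)$ be the real matrix of the rotation $u$ on $\mathcal E_l$, and let $M_l$ be real matrices with $\sum_{l\ge1}(2l+1)^2\|M_l\|_{\rm op}\le1$. By Schur orthogonality, the density $1+\sum_{l\ge1}(2l+1)\operatorname{tr}(M_l^{t}D^l(u))$ on $SO(3)$ has $K_l=M_l$. Making a single singular value small enough along a sparse sequence of degrees violates (3.3).

### 3.2. *Exact Estimation*

For $\kappa>0$ and $f\in\mathcal F$ define

$$\Psi_n(\kappa,f)=\kappa^2\big(Q-|f|_s^2\big)+\frac1n\sum_{l\ge1}(1-\kappa a_l)_+^2\,v_l(f),$$

and set

$$R_n=\sup_{f\in\mathcal F}\,\inf_{\kappa>0}\Psi_n(\kappa,f),\qquad R_n^0=\inf_{\kappa>0}\Psi_n(\kappa,1). \tag{3.4}$$

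Here $R_n^0$ is Pinsker's value for the model in which $Kf$ is observed in white noise of level $n^{-1/2}$. We write $\sim$ when a ratio tends to one, and $\asymp$ when it is bounded away from zero and infinity.

THEOREM 3.1. *Suppose that $s>1$, or that $s>0$ and $\mu$ is balanced. Then for every $Q>0$,*

$$\frac45\le\liminf_{n\to\infty}\frac{r_n}{R_n}\le\limsup_{n\to\infty}\frac{r_n}{R_n}\le1.$$

*Moreover,*

$$r_n\asymp\min_{L=0,1,\dots}\Big\{(L+1)^{-2s}+\frac{N(L)}n\Big\}. \tag{3.5}$$

THEOREM 3.2. (i) *Under the assumptions of Theorem 3.1, the Lindeberg condition implies $r_n\sim R_n$.*

(ii) *If $s>1$, the Lindeberg condition fails, and $4Q\sum_{l\ge1}(2l+1)a_l^{-2}\le1$, then $\liminf r_n/R_n<1$.*

Thus, for any fixed $s>1$, we have $r_n\sim R_n$ for all $Q$ if and only if (3.3) holds. When (3.3) fails, we do not determine the constant beyond Theorem 3.1.

For adaptation, define

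$$\hat V_l=\frac1{n^2}\sum_{i=1}^nw_l(Z_i)+l^{-1/8}\frac{m_l}n,\qquad \tilde f^n=1+\sum_{l\ge1:\ m_l\le n}\Big(1-\frac{\hat V_l}{\|y_l\|^2}\Big)_+y_l. \tag{3.6}$$

The sum is finite, and it involves neither $s$ nor $Q$.

THEOREM 3.3. *Suppose $\mu$ is balanced. Then for every $s>0$ and $Q>0$,*

$$\sup_{f\in\mathcal F}E_f\|\tilde f^n-f\|^2\sim r_n\sim R_n.$$

If every $w_l$ is constant, then $v_l(f)=m_l$ and the supremum in (3.4) is attained at $f=1$. This gives the following consequence, in which the eigenvalues may be arbitrarily irregular.

COROLLARY 3.4. *If $\mu$ is conjugation invariant, then $r_n\sim R_n^0$ for all $s>0$ and $Q>0$.*

Without invariance the answer can be different.

COROLLARY 3.5. *Suppose $\mu$ is balanced and, for some $\beta\ge0$, the functions $w_l/(2l^{2\beta+1})$ converge weakly in $L^2$ to $W\ne0$. Let $s>0$, $Q>0$ and $\alpha=s/(s+\beta+1)$. Then*

$$\lim_{n\to\infty} n^\alpha r_n=C_{s,\beta}\max_{f\in\mathcal F}\big(Q-|f|_s^2\big)^{1-\alpha}\Big(\int W\,Kf\Big)^\alpha, \tag{3.7}$$

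*where*

$$C_{s,\beta}=\frac{s+\beta+1}{\beta+1}\Big(\frac{s}{(s+\beta+1)(s+2\beta+2)}\Big)^\alpha.$$

*If $W$ is not constant, then $\lim r_n/R_n^0>1$.*

## 4. EXAMPLES OF ERROR DISTRIBUTIONS

### 4.1. *Anisotropic Laplace Distribution*

Let $\mathsf X_1,\mathsf X_2,\mathsf X_3$ generate the rotations about the coordinate axes. For $\sigma\ge0$ and $\nu>0$, run the diffusion on $SO(3)$ with generator $\sigma^2(\mathsf X_1^2+\mathsf X_2^2)+\nu^2\mathsf X_3^2$ from the identity, up to an independent standard exponential time. In the usual complex basis $Y_q^l$, the resulting law satisfies

$$K^{-1}Y^l_q=\big(1+\sigma^2l(l+1)+\delta q^2\big)Y_q^l,\qquad \delta=\nu^2-\sigma^2.$$

Since $b_l^2\asymp l^4$ and $m_l\asymp l^5$, it is balanced. It is smooth with $\beta=2$ when $\sigma>0$, and it is the rotational Laplace distribution when $\sigma=\nu$. When $\sigma=0$ it is neither smooth nor super-smooth.

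With $S=1-z_3^2$, the addition formula gives

$$\sum_q|Y_q^l(z)|^2e^{iq\phi}=(2l+1)P_l\big(1-S(1-\cos\phi)\big).$$

Differentiate at $\phi=0$. Under the weights $|Y_q^l(z)|^2/(2l+1)$, the second and fourth moments of $q$ are $SP_l'(1)$ and $SP_l'(1)+3S^2P_l''(1)$. Since $P_l'(1)\sim l^2/2$ and $P_l''(1)\sim l^4/8$, Corollary 3.5 applies with $\beta=2$ and

$$W=\sigma^4+\sigma^2\delta S+\tfrac38\delta^2S^2. \tag{4.1}$$

Hence the white noise constant is too small whenever $\sigma\ne\nu$, for every $s$ and $Q$.

For $\sigma=0$ we have $\int WKf=\int Wf$ and $\int S^2=8/15$. In that case $\lim_n r_n/R_n^0$ tends to $(15/8)^{s/(s+3)}$ as $Q\to\infty$.

### 4.2. *Rapidly Decaying Spectra*

Suppose $\log b_l\sim l^\beta/\gamma$, and put $L_n=(\frac\gamma2\log n)^{1/\beta}$. For fixed $0<\eta<1$, the ratio $N((1-\eta)L_n)/n$ is polynomially small, while $m_l/n\to\infty$ at $l=\lceil(1+\eta)L_n\rceil$. It follows from (3.4) that $R_n\sim QL_n^{-2s}$. For $s>1$, Theorem 3.2 therefore gives $r_n\sim QL_n^{-2s}$. This is the regime of Kim *et al.* (2004), and we claim no novelty for it.

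The von Mises–Fisher law is balanced, and $\log b_l\sim l\log l$ by Kim and Koo (2002, (5.10)). The same argument applies with $L_n=\log n/(2\log\log n)$.

### 4.3. *Summary of Examples*

Table I lists the results, including that of Section 5. Every entry holds for all $s>0$, and $\alpha=s/(s+3)$.

**TABLE I.** Error Distributions and Minimax Risks

| Distribution | Minimax risk $r_n$ |
|---|---|
| Laplace | $\sim C_{s,2}Q^{1-\alpha}(\sigma^4/n)^\alpha$ |
| Anisotropic Laplace | (3.7), with $W$ from (4.1) |
| Gaussian, $K_l=e^{-tl(l+1)}I$ | $\sim Q(2t/\log n)^s$ |
| von Mises–Fisher | $\sim Q(2\log\log n/\log n)^{2s}$ |
| Rosenthal, $\theta/2\pi$ badly approximable | $\asymp n^{-2s/(2s+4p+1)}$ |

## 5. THE ROSENTHAL DISTRIBUTION

Compose $p\ge1$ independent rotations through an angle $\theta\in(0,\pi]$ about uniformly distributed axes. With $x=\theta/2\pi$ and $q=2l+1$, Rosenthal (1994) gives

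$$K_l=\Big(\frac{\sin\pi qx}{q\sin\pi x}\Big)^pI.$$

Kim and Koo (2002) list this law as smooth with $\beta=p$, which corresponds to a squared risk of order $n^{-2s/(2s+2p+2)}$. The classification is repeated in later work, including Jeon and Van Keilegom (2023). However, it rests only on the upper bound for $\|K_l\|_{\rm op}$, and the numerator can be small.

If $x$ is rational with even reduced denominator, the classification is correct. If the denominator is odd, some $K_l$ vanishes. For irrational $x$, Corollary 3.4 gives the exact risk, and its order depends on Diophantine approximation. Johnstone and Raimondo (2004) found the analogous effect for the boxcar on the circle.

COROLLARY 5.1. *Let $s>0$ and let $x$ be irrational. Then*

$$\limsup_{n\to\infty} n^{2s/(2s+4p+1)}r_n>0.$$

*If $x$ is badly approximable, that is, $\inf_{q\ge1}q\operatorname{dist}(qx,\mathbb Z)>0$, then $r_n\asymp n^{-2s/(2s+4p+1)}$.*

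*Proof.* We have $m_l\asymp q^{2p+1}\operatorname{dist}(qx,\mathbb Z)^{-2p}$. The denominators of the continued fraction convergents of $x$ satisfy $\operatorname{dist}(qx,\mathbb Z)<1/q$. Consecutive denominators are coprime, so one of each two is odd. Hence $m_l\ge cl^{4p+1}$ for infinitely many $l$. Taking $n=\lceil l^{2s+4p+1}\rceil$ in (3.5) proves the first claim.

If $x$ is badly approximable, consecutive denominators have bounded ratios, so $N(L)\ge cL^{4p+1}$ for all $L\ge1$. Also, the points $qx$, $0\le q\le2L+1$, are $c/L$-separated modulo one. Therefore

$$\sum_{1\le q\le2L+1}\operatorname{dist}(qx,\mathbb Z)^{-2p}\le CL^{2p},$$

and $N(L)\le CL^{4p+1}$. Now apply (3.5). ∎

Since $4p+1>2p+2$, the smooth rate fails for $r_n$ at every irrational $x$.

## 6. PROOFS

The assumptions of Theorem 3.1 are in force. The positive constants $C$ and $c$ may change at each appearance. They may depend on $s,Q,\mu$, but not on $n$, $l$ or $f$.

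### 6.1. *Upper Bounds*

LEMMA 6.1. (a) *We have $v_l(f)\le Cm_l$ on $\mathcal F$. For $\eta>0$ and every sufficiently large $D$, there is a map $\Lambda:\mathcal F\to\mathcal F$ such that $\Lambda f$ is a polynomial of degree at most $D$, and for all $f\in\mathcal F$ and $l\ge1$,*

$$\Lambda f\le D+1,\qquad |\Lambda f|_s^2\le\sum_{k=1}^Da_k^2\|\Pi_kf\|^2,\qquad |v_l(f)-v_l(\Lambda f)|\le\eta m_l.$$

(b) *There is $\kappa_n>0$ with $\sup_{f\in\mathcal F}\Psi_n(\kappa_n,f)=R_n=\min_\kappa\sup_{f\in\mathcal F}\Psi_n(\kappa,f)$. In particular,*

$$Q\kappa_n^2+\frac1n\sum_{l\ge1}(1-\kappa_na_l)_+^2m_l\le R_n. \tag{6.1}$$

*Furthermore, $R_n$ has the order in (3.5), $R_n\to0$ and $nR_n\to\infty$.*

*Proof.* (a) Set

$$\Lambda f(x)=(D+1)\int\Big(\frac{1+x\cdot y}2\Big)^Df(y)\,dy.$$

The kernel is nonnegative, integrates to one, and is an approximate identity. So $\Lambda$ acts on each $\mathcal E_l$ by a scalar in $[-1,1]$, which vanishes for $l>D$ and tends to one as $D\to\infty$. Hence $\|f-\Lambda f\|\to0$ uniformly on $\mathcal F$. By (2.3), the same holds in the supremum norm when $s>1$.

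For the claims about $v_l$, use $|\int w_lKh|\le m_l\|h\|_\infty$ when $s>1$, and $|\int w_lKh|\le Cm_l\|h\|$ when $\mu$ is balanced.

(b) The set $\mathcal F$ is convex and compact in $L^2$. The function $\Psi_n$ is convex and continuous in $\kappa$, and concave and upper semicontinuous in $f$. The minimax theorem of Sion (1958) therefore allows the supremum and infimum to be exchanged. The convex function $\sup_f\Psi_n(\kappa,f)$ is finite, and it tends to infinity as $\kappa\to0$ or $\kappa\to\infty$. So it has a minimizer $\kappa_n$, and taking $f=1$ gives (6.1).

By (a), $R_n^0\le R_n\le CR_n^0$. The choice $\kappa=1/a_{L+1}$ shows that $R_n^0\le Qa_{L+1}^{-2}+N(L)/n$. Conversely, given $\kappa$, let $L$ be the largest $l\ge1$ with $\kappa a_l\le1/2$, or zero if there is none. Then

$$\Psi_n(\kappa,1)\ge\tfrac14\big(Qa_{L+1}^{-2}+N(L)/n\big).$$

This gives the order of $R_n$. The two limits follow because $N(L)$ is finite and tends to infinity. ∎

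For a finitely supported sequence $\lambda=(\lambda_l)$, the estimator $f^n_\lambda=1+\sum_{l\ge1}\lambda_ly_l$ has risk at most

$$U(\lambda,f)=\sum_{l\ge1}\Big\{(1-\lambda_l)^2\|\Pi_lf\|^2+\frac{\lambda_l^2v_l(f)}n\Big\}.$$

LEMMA 6.2. *Take $\eta,D$ as in Lemma 6.1, and $\delta\ge0$. Put $\lambda_l=1$ for $l\le D$, and $\lambda_l=(1-(1+\delta)\kappa_na_l)_+$ for $l>D$. Then*

$$\sup_{f\in\mathcal F}U(\lambda,f)\le\big((1+\delta)^2+\eta+o(1)\big)R_n.$$

*Proof.* The bias term is at most

$$(1+\delta)^2\kappa_n^2\sum_{l>D}a_l^2\|\Pi_lf\|^2\le(1+\delta)^2\kappa_n^2\big(Q-|\Lambda f|_s^2\big).$$

The variance term is at most

$$\frac{CN(D)}n+\frac1n\sum_{l\ge1}(1-\kappa_na_l)_+^2\big(v_l(\Lambda f)+\eta m_l\big).$$

Thus $U(\lambda,f)\le(1+\delta)^2\Psi_n(\kappa_n,\Lambda f)+\eta\Psi_n(\kappa_n,1)+O(1/n)$, and Lemma 6.1(b) completes the proof. ∎

Taking $\delta=0$ and letting $\eta\to0$ proves $\limsup r_n/R_n\le1$.

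We next study a single degree of the estimator (3.6).

LEMMA 6.3. *Suppose $\mu$ is balanced, $f\in\mathcal F$ and $m_l\le n$. Write $\theta=\Pi_lf$, $T=m_l/n$, $V=v_l(f)/n$, $\gamma=l^{-1/8}$ and $\tilde\theta=\Pi_l\tilde f^n$. Then*

$$E\|\tilde\theta-\theta\|^2\le\|\theta\|^2+C\exp(-cl^{1/4}), \tag{6.2}$$

*and for every $\lambda\in[0,1]$,*

$$E\|\tilde\theta-\theta\|^2\le(1+C\gamma)(1-\lambda)^2\|\theta\|^2+\lambda^2V+C\gamma T+\frac{2\|\theta\|^2}n. \tag{6.3}$$

*Proof.* Write $y=y_l=\theta+\xi$, $\tilde\theta=\hat\lambda y$ and $\Delta=\|\xi\|^2-\hat V_l$.

For a unit vector $e\in\mathcal E_l$, the variable $\langle\xi,e\rangle$ is the centered sample mean of $h=K_l^{-*}e$. By (2.1) and (3.2),

$$\int h^2Kf\le\|Kf\|\,\|h\|_\infty\|h\|\le Cm_ll^{-1/2}.$$

Hence $\operatorname{Var}\langle\xi,e\rangle\le CTl^{-1/2}$. Since $n\ge m_l\ge l$, each summand is bounded by $Cm_l^{1/2}/n\le C(T/l)^{1/2}$. Also $E\|\xi\|\le V^{1/2}\le CT^{1/2}$.

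We use the inequality of Bousquet (2002). Let $\mathsf S$ be a countable supremum of sums of i.i.d. centered variables, with summands bounded by $b$ and sums of variance at most $v$. Then

$$\Pr\Big(\mathsf S>E\mathsf S+\sqrt{2x(v+2bE\mathsf S)}+bx/3\Big)\le e^{-x}.$$

Apply this to $\|\xi\|=\sup_e\langle\xi,e\rangle$ with $x=u^2l^{1/2}$. Apply Hoeffding's inequality to $\hat V_l$, using $0\le w_l\le Cm_l$. Together they give

$$\Pr\big(\Delta>T\{C(u+u^4)-\gamma\}\big)\le2\exp(-u^2l^{1/2}),\qquad u>0.$$

Integrating, and using $E\Delta=-\gamma T-\|\theta\|^2/n$, we obtain

$$E\Delta_+\le CT\exp(-cl^{1/4}),\qquad E|\Delta|\le C\gamma T+\frac{\|\theta\|^2}n. \tag{6.4}$$

When $\hat\lambda>0$ we have $\hat\lambda\|y\|^2=\|y\|^2-\hat V_l$. Expanding the square therefore gives, in all cases,

$$\|\hat\lambda y-\theta\|^2=(1-\hat\lambda)\|\theta\|^2+\hat\lambda\Delta.$$

As $T\le1$, this and (6.4) prove (6.2).

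Next, $\hat\lambda$ minimizes $\Gamma(\lambda)=(\lambda^2-2\lambda)\|y\|^2+2\lambda\hat V_l$ on $[0,1]$, and

$$\|\lambda y-\theta\|^2=\Gamma(\lambda)+\|\theta\|^2+2\lambda\big(\Delta+\langle\theta,\xi\rangle\big).$$

Consequently,

$$\|\hat\lambda y-\theta\|^2\le\|\lambda y-\theta\|^2+2|\Delta|+2|\hat\lambda-\lambda|\,|\langle\theta,\xi\rangle|.$$

Since $(1-\hat\lambda)\|y\|\le\hat V_l^{1/2}$, we have

$$|\hat\lambda-\lambda|\,\|\theta\|\le(1-\lambda)\|\theta\|+\hat V_l^{1/2}+\|\xi\|.$$

Use the Cauchy–Schwarz inequality and the variance bound with $e=\theta/\|\theta\|$. The term involving $\langle\theta,\xi\rangle$ then has expectation at most $C\gamma\{(1-\lambda)^2\|\theta\|^2+T\}$. With (6.4), this proves (6.3). ∎

*Proof of the upper bound in Theorem 3.3.* Take $\lambda$ from Lemma 6.2 with $\delta=\eta$, and let $I=\{l\ge1:\lambda_l>0\}$. Since $\kappa_n\to0$, for large $n$ we have $1-\kappa_na_l\ge\eta/(1+\eta)$ on $I$. By (6.1),

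$$\sum_{l\in I}\frac{m_l}n\le(1+1/\eta)^2R_n\longrightarrow0. \tag{6.5}$$

In particular $m_l\le n$ on $I$.

Use (6.3) on $I$. Outside $I$ use (6.2), which is trivial when $m_l>n$. Since $\lambda_l=1$ for $l\le D$, the risk is at most

$$(1+CD^{-1/8})\,U(\lambda,f)+C\sum_{l\in I}l^{-1/8}\frac{m_l}n+\frac{2Q}n+C\sum_{l\notin I}e^{-cl^{1/4}}.$$

The second term is $o(R_n)$: split the sum at a large fixed degree, and use $nR_n\to\infty$ and (6.5). The third term is also $o(R_n)$. Outside $I$ we have $1\le(1+\eta)^2\kappa_n^2a_l^2$, and $\sum_l a_l^2e^{-cl^{1/4}}$ converges, so the last term is $o(\kappa_n^2)=o(R_n)$.

Apply Lemma 6.2, and let $\eta\to0$ and $D\to\infty$. The maximal risk is at most $(1+o(1))R_n$. ∎

*Proof of Theorem 3.2(ii).* By (2.3), $1/2\le Kf\le3/2$ on $\mathcal F$. Since (3.3) fails, there are $t>1$ and $c_0>0$ such that $b_l^2\ge c_0N(tl)$ for infinitely many $l$. Along these $l$, put $n=\lceil Ma_l^2b_l^2\rceil$ for a constant $M$, and $\tau=Q^{1/2}/a_l$.

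The choice $\kappa=1/a_{\lceil tl\rceil}$ gives

$$R_n\le\tau^2\Big(t^{-2s}+\frac3{2c_0MQ}+o(1)\Big).$$

Fix $M$ so large that eventually $R_n\le q^2\tau^2$ for some $q<1$. By (6.1), $\kappa_na_l\le q$. So the filter of Lemma 6.2, with $\delta=0$, has $\lambda_l\ge1-q$.

Choose a unit vector $e\in\mathcal E_l$ for which $h=K_l^{-*}e$ has norm $b_l$. Let

$$G=\langle f_\lambda^n,e\rangle=\frac{\lambda_l}n\sum_{i=1}^nh(Z_i).$$

On $\mathcal F$ we have $|\langle f,e\rangle|\le\tau$. Truncating $G$ to $[-\tau,\tau]$ therefore lowers the loss by at least $(|G|-\tau)_+^2$.

For large $l$ we have $\operatorname{Var}h(Z_1)\ge b_l^2/2-\tau^2\ge b_l^2/3$, so $\operatorname{Var}G\ge c\tau^2$. Also $\|h\|_\infty\le(2l+1)^{1/2}b_l$ and $l/n\to0$. The Berry–Esseen theorem now gives $\Pr(|G|\ge2\tau)\ge c_1>0$ for large $l$, uniformly on $\mathcal F$, with $c_1$ independent of $\eta$.

The truncated estimator thus has maximal risk at most $(1+\eta-c_1+o(1))R_n$ along this sequence. Take $\eta<c_1$. ∎

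### 6.2. *Lower Bounds*

The plan is to choose a nearly least favourable background density, diagonalize the Fisher information at it on blocks of degrees, and bound the Bayes risk one coordinate at a time. We begin with Pinsker's calculation.

LEMMA 6.4. *Let $A_j>0$ tend to infinity, and let $\sigma_j>0$ and $Q'>0$. Let $\kappa$ attain*

$$\mathcal P=\min_{\kappa>0}\Big\{\kappa^2Q'+\sum_j(1-\kappa A_j)_+^2\sigma_j^2\Big\}.$$

*Put $\lambda_j=(1-\kappa A_j)_+$ and $\tau_j^2=\sigma_j^2\lambda_j/(1-\lambda_j)$. Then*

$$\sum_jA_j^2\tau_j^2=Q',\qquad \mathcal P=\sum_j\sigma_j^2\lambda_j.$$

*For every index set $I$ and every $\kappa'>0$,*

$$\kappa'^2Q'+\sum_{j\in I}(1-\kappa'A_j)_+^2\sigma_j^2\ge\sum_{j\in I}\sigma_j^2\lambda_j.$$

*Proof.* The derivative vanishes at $\kappa$, so $\kappa Q'=\sum_j A_j\sigma_j^2\lambda_j$. Both identities follow. With $x_j=(1-\kappa'A_j)_+$, the left side of the inequality is at least $\sum_{j\in I}\{(1-x_j)^2\tau_j^2+x_j^2\sigma_j^2\}$. Each term is at least $\tau_j^2\sigma_j^2/(\tau_j^2+\sigma_j^2)=\sigma_j^2\lambda_j$. ∎

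Let $\mathcal B(\pi)$ be the Bayes risk, under squared error and prior $\pi$, for the mean of one normal observation with unit variance. For the prior $N(0,\rho)$ it equals $\rho/(1+\rho)$. The minimax risk $\mathcal M(\rho)$ for a mean in $[-\rho^{1/2},\rho^{1/2}]$ equals $\mathcal B(\pi)$ for a symmetric prior on that interval, and it satisfies

$$\mathcal M(\rho)\ge\frac45\,\frac\rho{1+\rho},\qquad \lim_{\rho\to\infty}\mathcal M(\rho)=1.$$

See Donoho *et al.* (1990) and Johnstone (2019, Chapter 4).

In a model with likelihood ratios $\ell(x)$ relative to the parameter value zero, the Bayes risk is

$$E_0\,\frac{\iint(x-x')^2\ell(x)\ell(x')\,d\pi(x)\,d\pi(x')}{2\int\ell(x)\,d\pi(x)}. \tag{6.6}$$

By Fatou's lemma, $\mathcal B$ is therefore lower semicontinuous under weak convergence. Rounding towards zero on a fine finite grid then replaces a symmetric prior by a symmetric finitely supported one, with an arbitrarily small loss in $\mathcal B$. The rounding increases neither the second moment nor the bound on the support.

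LEMMA 6.5. *Let $\pi$ be finitely supported. Let $g_n$ be positive densities, and suppose that*

$$\int h_n=0,\qquad n\int h_n^2/g_n\to1,\qquad \|h_n/g_n\|_\infty\to0.$$

*Then the Bayes risk for estimating $x\sim\pi$ from $n$ observations with density $g_n+xh_n$ is at least $\mathcal B(\pi)-o(1)$.*

*Proof.* Under $g_n$, the sum $\sum_i(h_n/g_n)(Z_i)$ converges in law to a standard normal variable $G$, and $\sum_i(h_n/g_n)^2(Z_i)\to1$ in probability. Expanding the logarithm shows that the likelihood ratios converge jointly in law to $\exp(xG-x^2/2)$. Apply Fatou's lemma to (6.6). ∎

*Proof of the lower bounds in Theorems 3.1 and 3.2(i).* Fix $0<\eta<1/14$, and take $D$ and $\Lambda$ from Lemma 6.1. Constants may now depend on $\eta$.

*Step 1: The background density.* Choose $f^*\in\mathcal F$ with $\inf_\kappa\Psi_n(\kappa,f^*)\ge(1-\eta)R_n$, and set

$$f_0=(1-\eta)\Lambda f^*+\eta,\qquad g_0=Kf_0,\qquad Q_0=Q-|f_0|_s^2.$$

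Both $f_0$ and $g_0$ are polynomials of degree at most $D$, with values in $[\eta,D+1]$. Lemma 6.1 gives

$$Q_0\ge\max\{\eta Q,\ Q-|f^*|_s^2\},\qquad v_l(f_0)\ge(1-\eta)v_l(f^*).$$

Hence $\inf_\kappa\Psi_n(\kappa,f_0)\ge(1-\eta)^2R_n$.

Apply Lemma 6.4 with weights $a_l$, variances $v_l(f_0)/n$ and radius $Q_0$. It expresses this infimum as a sum $\sum_lq_l$, in which $0\le q_l\le Cm_l/n$.

*Step 2: The blocks.* Fix an integer $H>2D/\eta$. Since $nR_n\to\infty$, there are integers $L=L_n\to\infty$ with $N(L+H)/n=o(R_n)$.

For a shift $k\in\{0,\dots,H-1\}$, divide the degrees $L+k,L+k+1,\dots$ into consecutive blocks of length $H$. Call $l$ *interior* if $l-D,\dots,l+D$ lie in one block. Every $l\ge L+H$ is interior for $H-2D$ of the shifts. By averaging, we can fix a shift whose set $I$ of interior degrees satisfies

$$\sum_{l\in I}q_l\ge\big((1-\eta)^3-o(1)\big)R_n.$$

For a block $B$ let $\mathcal E_B=\bigoplus_{l\in B}\mathcal E_l$, and let $K_B$ be the restriction of $K$ to it. Let $G_B$ be multiplication by $1/g_0$, followed by projection onto $\mathcal E_B$. The Fisher information on $\mathcal E_B$ is

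$$J_B=nK_B^*G_BK_B,\qquad \langle J_Bu,u\rangle=n\int(Ku)^2/g_0.$$

Choose an orthonormal eigenbasis $u_j$ of $J_B$, with eigenvalues $\sigma_j^{-2}$. We write $j\in B$ for its indices.

Suppose $l\in B$ is interior and $h\in\mathcal E_l$. By (2.2), $g_0h\in\mathcal E_B$, so $G_B(g_0h)=h$. Thus

$$\langle G_B^{-1}h,h\rangle=\int g_0h^2.$$

Take $h=K_l^{-*}e$, and sum over an orthonormal basis of $\mathcal E_l$ using (3.1). The other degrees contribute nonnegative terms to the trace of $J_B^{-1}=n^{-1}K_B^{-1}G_B^{-1}K_B^{-*}$. Therefore

$$\sum_{j\in B}\sigma_j^2=\operatorname{tr}J_B^{-1}\ge\frac1n\sum_{l\in B\cap I}v_l(f_0). \tag{6.7}$$

The bounds on $g_0$ also give, in the sense of quadratic forms,

$$\frac\eta nK_B^{-1}K_B^{-*}\le J_B^{-1}\le\frac{D+1}nK_B^{-1}K_B^{-*}. \tag{6.8}$$

For $j\in B$ let $A_j=\max_{l\in B}a_l$. When $n$ is large, $A_j\le(1+\eta)a_l$ for all $l\in B$.

Apply Lemma 6.4 to $A_j$, $\sigma_j$ and the radius $(1-\eta)Q_0$. From now on $\mathcal P,\kappa,\lambda_j,\tau_j$ refer to this application. Use (6.7), and then the inequality of Lemma 6.4 for the problem of Step 1, with $\kappa'=(1+\eta)\kappa$. For large $n$ this yields

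$$\mathcal P=\sum_j\sigma_j^2\lambda_j\ge\frac{1-\eta}{(1+\eta)^2}\sum_{l\in I}q_l\ge(1-7\eta)R_n. \tag{6.9}$$

We keep only the finitely many $j$ with $\lambda_j>0$. The ratio $\rho_j=\tau_j^2/\sigma_j^2$ is constant on each block, and $\lambda_j=\rho_j/(1+\rho_j)$.

*Step 3: The prior.* Put $\rho_-=\eta^2/3$, and choose $\rho_+>1$ with $\mathcal M(\rho_+)>1-\eta$. Fix a finite grid in $[\rho_-,\rho_+]$, containing both endpoints, in which the ratio of each point to the next is at least $1-\eta$.

Define

$$f_\theta=f_0+\sum_j\theta_ju_j,$$

where the $\theta_j$ are independent, symmetric and finitely supported. Their laws are as follows.

- If $\rho_j<\rho_-$, then $\theta_j=\pm\tau_j$.
- If $\rho_j\ge\rho_+$, then $\theta_j/\sigma_j$ has a fixed law $\pi$ on $[-\rho_+^{1/2},\rho_+^{1/2}]$ with $\mathcal B(\pi)\ge1-\eta$.
- Otherwise call $j$ *moderate*, and round $\rho_j$ down to a grid point $\rho$. Then $\theta_j/\sigma_j$ has a fixed law $\pi_\rho$ on $[-\rho^{1/2},\rho^{1/2}]$ with $\mathcal B(\pi_\rho)\ge\frac45(1-\eta)\rho/(1+\rho)$.

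This is the prior for Theorem 3.1. It has $|\theta_j|\le\tau_j$ for all $j$.

For Theorem 3.2(i) we change the moderate coordinates. We first show that (3.3) implies

$$\delta_n^2:=\max_{j\text{ moderate}}\sigma_j^2/\mathcal P\longrightarrow0. \tag{6.10}$$

Fix $t>1$ with $t^s<1+\rho_-/2$. Let $j\in B$ be moderate and $l\in B$. Then $\kappa a_l\le\kappa A_j\le1/(1+\rho_-)$. For large $n$, every index $i$ in a block meeting $[1,tl]$ therefore has

$$\kappa A_i\le\frac{1+\rho_-/2}{1+\rho_-},$$

so that $\lambda_i\ge c$. The left inequality in (6.8) gives $\mathcal P\ge c\{N(tl)-N(L+H)\}/n$. By (6.9) and the choice of $L$, it follows that $N(tl)/n\le C\mathcal P$. The right inequality in (6.8) now gives

$$\sigma_j^2\le\frac Cn\max_{l\in B}b_l^2\le C\mathcal P\sup_{l\ge L}\frac{b_l^2}{N(tl)},$$

which proves (6.10).

Call a moderate index *exceptional* if $A_j^2\tau_j^2>\delta_n$. There are at most $Q/\delta_n$ of these, so they contribute at most $Q\delta_n\mathcal P=o(\mathcal P)$ to $\sum_j\sigma_j^2\lambda_j$. Leave their laws unchanged.

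For the other moderate indices, replace $\pi_\rho$ by a fixed symmetric finitely supported approximation $\pi_\rho'$ of $N(0,\rho)$. We choose it with second moment at most $\rho$ and with $\mathcal B(\pi'_\rho)\ge(1-\eta)\rho/(1+\rho)$.

Under either prior, $E\theta_j^2\le\tau_j^2$ and $|\theta_j|\le C\tau_j$. Every atom of every $\theta_j$ has mass at least a constant $c>0$.

*Step 4: The prior concentrates on $\mathcal F$.* Since $L>D$ for large $n$,

$$|f_\theta|_s^2\le|f_0|_s^2+\sum_jA_j^2\theta_j^2.$$

Under the first prior the sum is at most $(1-\eta)Q_0$. Under the second, its mean is at most $(1-\eta)Q_0$. Only the changed coordinates can exceed $\tau_j$ in absolute value, and their part of the sum has variance at most $C\delta_n$. As $Q_0\ge\eta Q$, Chebyshev's inequality gives $\Pr(|f_\theta|_s^2\le Q)\to1$.

We also claim that $\|f_\theta-f_0\|_\infty\to0$ in probability. For $s>1$ this follows from (2.3), since $|f_\theta-f_0|_s\le C$ and $L\to\infty$.

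Now let $\mu$ be balanced. By (2.1), (3.2) and both sides of (6.8),

$$\sum_{j\in B}\sigma_j^2u_j(z)^2\le\frac Cn\sum_{l\in B}(2l+1)b_l^2\le\frac Cn\sum_{l\in B}m_l\le C\sum_{j\in B}\sigma_j^2.$$

Let $F_k$ be the part of $f_\theta-f_0$ that comes from blocks whose first degree lies in $[2^k,2^{k+1})$. Multiply the last display by $\rho_j$, which is constant on each block, and sum over these blocks. This gives

$$\sum\tau_j^2u_j(z)^2\le C\sum\tau_j^2\le C4^{-ks}.$$

By Hoeffding's lemma, $F_k(z)$ is sub-Gaussian with variance factor $C4^{-ks}$.

The polynomial $F_k$ has degree at most $2^{k+2}$. By Bernstein's inequality along great circles, $\|F_k\|_\infty$ is at most twice the maximum of $|F_k|$ over a fixed net of $C4^k$ points. Hence $E\|F_k\|_\infty\le Ck^{1/2}2^{-ks}$. Summing over $2^{k+1}>L$ proves the claim.

We may therefore choose $\eta_n\to0$ so that the event

$$\Omega=\{|f_\theta|_s^2\le Q,\ \|f_\theta-f_0\|_\infty\le\eta_n\}$$

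has probability tending to one. Since $f_0\ge\eta$, for large $n$ we have $f_\theta\in\mathcal F$ on $\Omega$.

*Step 5: The Bayes risk.* Let $\Omega_j$ be the event, determined by $(\theta_i)_{i\ne j}$, that $\Omega$ holds for every possible value of $\theta_j$. The lower bound on the atoms gives $\Pr(\Omega_j^c)\le C\Pr(\Omega^c)$, which tends to zero uniformly in $j$.

Given an estimator $f^n$, put $\hat\theta_j=\langle f^n-f_0,u_j\rangle$. By Bessel's inequality,

$$\sup_{f\in\mathcal F}E_f\|f^n-f\|^2\ge\sum_jE\big[1_{\Omega_j}E_{f_\theta}(\hat\theta_j-\theta_j)^2\big]. \tag{6.11}$$

Condition on $(\theta_i)_{i\ne j}$ in $\Omega_j$. The observations then have density $g+\theta_jKu_j$, where $g$ is known. The support of $\theta_j$ is symmetric, so

$$\|g-g_0\|_\infty\le\eta_n,\qquad \|\theta_jKu_j\|_\infty\le\eta_n$$

for every value of $\theta_j$ in it. In particular, $h=\sigma_jKu_j$ satisfies $n\int h^2/g=1+o(1)$, uniformly.

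Suppose first that $\rho_j<\rho_-$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that it is at most $4\rho_j(1+o(1))\le2\eta^2$ between the two sample laws. Their total variation distance is then at most $\eta$. If $p_\pm$ are the two sample densities, the conditional Bayes risk is

$$\tau_j^2\int\frac{2p_+p_-}{p_++p_-}\ge\tau_j^2\int\min(p_+,p_-)\ge(1-\eta)\sigma_j^2\lambda_j.$$

Suppose next that $\rho_j\ge\rho_-$. The law $\pi$ of $\theta_j/\sigma_j$ belongs to a fixed finite family of nondegenerate laws, so $\|h/g\|_\infty\le C\eta_n$. Lemma 6.5 holds along arbitrary sequences. It therefore bounds the conditional Bayes risk below by $(1-o(1))\sigma_j^2\mathcal B(\pi)$, uniformly in $j$ and in the conditioning. By construction, $\mathcal B(\pi)\ge c_*(1-\eta)^2\lambda_j$. Here $c_*=4/5$ under the first prior, and $c_*=1$ under the second for non-exceptional $j$.

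Insert these bounds in (6.11) and use (6.9). We obtain

$$\liminf_{n\to\infty}r_n/R_n\ge c_*(1-\eta)^2(1-7\eta).$$

Let $\eta\to0$. Together with Section 6.1, this completes the proofs of Theorems 3.1, 3.2 and 3.3. ∎

*Proof of Corollary 3.5.* The set $K\mathcal F$ is compact in $L^2$, so $v_l(f)/(2l^{2\beta+1})\to\int WKf$ uniformly on $\mathcal F$. Put $d=2\beta+2$. A Riemann sum approximation gives

$$n^\alpha\Psi_n(kn^{-\alpha/2},f)\longrightarrow k^2\big(Q-|f|_s^2\big)+\frac{4s^2k^{-d/s}}{d(d+s)(d+2s)}\int WKf,$$

uniformly on $\mathcal F$ and for $k$ in compact subsets of $(0,\infty)$.

The suprema over $f$ are convex in $k$. Their limit tends to infinity as $k\to0$ or $k\to\infty$, because $\int W>0$. Their minima therefore converge. Exchange the minimum and supremum in the limit by Sion's theorem, and minimize over $k$. This gives the right side of (3.7) as the limit of $n^\alpha R_n$, and $r_n\sim R_n$ by Theorem 3.3. The same calculation at $f=1$ gives the limit of $n^\alpha R_n^0$.

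Suppose $W$ is not constant. Since $K$ maps each $\mathcal E_l$ onto itself, there is a harmonic $u$ of positive degree with $\int WKu>0$. For small $x>0$, the density $f=1+xu$ lies in $\mathcal F$. It increases $\int WKf$ by an amount of order $x$, and decreases $Q-|f|_s^2$ by an amount of order $x^2$. The maximum in (3.7) therefore exceeds the value at $f=1$. ∎

## REFERENCES

1. O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* **334** (2002), 495–500.
2. L. Cavalier and A. B. Tsybakov, Sharp adaptation for inverse problems with random noise, *Probab. Theory Related Fields* **123** (2002), 323–354.
3. S. Delattre, M. Hoffmann, D. Picard, and T. Vareschi, Blockwise SVD with error in the operator and application to blind deconvolution, arXiv:1204.2964 (2012).
4. D. L. Donoho, R. C. Liu, and B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Ann. Statist.* **18** (1990), 1416–1437.
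5. S. Efromovich, Density estimation for the case of supersmooth measurement error, *J. Amer. Statist. Assoc.* **92** (1997), 526–535.
6. S. Efromovich and M. Pinsker, Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression, *Statist. Sinica* **6** (1996), 925–942.
7. G. K. Golubev, LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks, *Theory Probab. Appl.* **36** (1991), 152–157.
8. D. M. Healy, H. Hendriks, and P. T. Kim, Spherical deconvolution, *J. Multivariate Anal.* **67** (1998), 1–22.
9. J. M. Jeon and I. Van Keilegom, Density estimation and regression analysis on $\mathbb S^d$ in the presence of measurement error, arXiv:2301.03000 (2023).
10. I. M. Johnstone, "Gaussian Estimation: Sequence and Wavelet Models," book manuscript, Stanford University, 2019.
11. I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, *Ann. Statist.* **32** (2004), 1781–1804.
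12. G. Kerkyacharian, T. M. Pham Ngoc, and D. Picard, Localized spherical deconvolution, *Ann. Statist.* **39** (2011), 1042–1068.
13. P. T. Kim and J.-Y. Koo, Optimal spherical deconvolution, *J. Multivariate Anal.* **80** (2002), 21–42.
14. P. T. Kim, J.-Y. Koo, and H. J. Park, Sharp minimaxity and spherical deconvolution for super-smooth error distributions, *J. Multivariate Anal.* **90** (2004), 384–392.
15. J.-Y. Koo and P. T. Kim, Sharp adaptation for spherical inverse problems with applications to medical imaging, *J. Multivariate Anal.* **99** (2008), 165–190.
16. M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16** (1980), 120–133.
17. J. S. Rosenthal, Random rotations: Characters and random walks on $SO(N)$, *Ann. Probab.* **22** (1994), 398–423.
18. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
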